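# On the stabilizing effect of the tolerance in robust sigma point Kalman filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a suitable tolerance makes the robust sigma point Kalman filter of Yi and Zorzi stable on observable linear models perturbed by bounded nonlinearities. The answer is positive exactly when the state is scalar or the state matrix is zero. Every other linear part admits a smooth perturbation for which the mean squared error diverges for all tolerances at once. Moreover, we show that weighting the loss of the minimax game by the inverse error covariance removes this obstruction. The resulting filter is globally stable, under every model in the exact ambiguity set, above an explicit tolerance which does not depend on the linear part. For the cubature rule this threshold cannot be lowered.

## 1 Introduction

Sigma point Kalman filters, such as the unscented (UKF) [1], cubature (CKF) [2] and Gauss–Hermite filters, evaluate a nonlinear model at points whose spread is set by the error covariance. Yi and Zorzi [3] recently derived a robust version from the relative entropy game of Levy and Nikoukhah [4]. It enlarges the covariance by an amount determined by the radius of the ambiguity set, called the tolerance. In their experiments it tracks trajectories that the standard filters lose, whereas the robust extended Kalman filter (EKF) behaves erratically. No stability result accompanies these observations.

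There is a plausible explanation which is specific to sigma points. A larger tolerance moves the points apart, so that the filter sees the large-scale behavior of the model instead of its local slopes. It is then natural to ask whether some tolerance always prevents divergence. The simplest test is an observable linear model perturbed by bounded nonlinearities, such as Coulomb friction, dead zones or quantization. On this class even a linear observer has bounded error.

The available theory does not settle the question. The classical results for the EKF [5] and the UKF [6] assume bounds on the covariances and on the approximation errors along the trajectory. Karvonen et al. [7] give conditions that can be checked in advance, for linear measurements, Lipschitz dynamics and contractive error dynamics. For ensemble filters, multiplicative inflation is known to give uniform error bounds under full observation [8]. Sufficiently large additive inflation does so under partial linear observation and a squeezing condition [9]. The error certificate for the robust EKF in [10] is local and assumes bounds on the gains. On the negative side, [11] gives rigorous examples of divergence for ensemble filters.

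In this paper, we characterize the linear parts for which the tolerance is enough (Corollary 1). The explanation above is correct for a scalar state. In higher dimension, however, nature may spend almost all the tolerance on one direction. A large tolerance then places one pole of the error dynamics at the origin, and a bounded nonlinearity can choose all the others (Theorem 2).

Our second contribution is a remedy within the same minimax framework. When the error is measured in the metric of the nominal error covariance, the game yields a fading memory filter. Such filters are classical [12], and they have been used to obtain local exponential observers [13] and interpreted as distributionally robust estimators [14]. What is new is a global stability theorem with a sharp threshold (Theorem 1 and Proposition 1). Unlike the results above, it allows discontinuous dynamics together with partial and discontinuous measurements. It assumes no contractivity and nothing about the filter trajectory. It also shows that, for large tolerances, the value of the approximate game asymptotically bounds the exact worst-case risk.

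Section 2 states the problem. Section 3 studies the weighted game, and Section 4 the original one. Section 5 gives examples, and Section 6 draws the conclusions.

*Notation.* $P>0$ ($P\ge 0$) means that the symmetric matrix $P$ is positive definite (semi-definite). We write $\|x\|_P^2=x^\top Px$, while $\|\cdot\|$ is the Euclidean or spectral norm. $\mathcal N(m,P)$ is the Gaussian density and $Y_t=(y_0,\dots,y_t)$. The symbol $(\cdot)^\top$ denotes the transpose of the preceding factor.

## 2 Problem Formulation

The nominal model is
$$x_{t+1}=f(x_t)+w_t,\qquad y_t=h(x_t)+v_t, \tag{1}$$
where $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(\hat x_0,P_0)$, $w_t\sim\mathcal N(0,Q)$ and $v_t\sim \mathcal N(0,R)$ are all independent, with $P_0,Q,R>0$. We assume that
$$f(x)=Ax+\phi(x),\quad h(x)=Cx+\eta(x),\qquad \|\phi(x)\|_{Q^{-1}}\le\alpha,\quad \|\eta(x)\|_{R^{-1}}\le\beta \tag{2}$$
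for all $x$, where $\phi$ and $\eta$ are Borel functions.

The actual model has the same state equation, but $y_t$ is drawn from a conditional density $\tilde\psi_t(y_t|x_t,Y_{t-1})$ instead of $\psi_t=\mathcal N(h(x_t),R)$. As in [3], given a tolerance $c\ge0$, we require
$$\mathbb E\left[\int\tilde\psi_t\ln(\tilde\psi_t/\psi_t)\,dy_t\;\Big|\;Y_{t-1}\right]\le c\quad\text{for all } t. \tag{3}$$
We call such a model *admissible*, and we keep the notation $v_t=y_t-h(x_t)$. No sigma point approximation enters (3).

A sigma point rule consists of distinct nodes $\xi_1,\dots,\xi_p\in\mathbb R^n$ and weights such that
$$\sum_iW_m^i=1,\qquad\sum_iW_m^i\xi_i=0,\qquad W_c^i\ge0,\qquad\sum_iW_c^i\xi_i\xi_i^\top=I .$$
For $n\ge2$ we also assume that at least $n+2$ weights $W_c^i$ are positive. This covers the three rules in [3], where $W_c^i\geq0$ is required as well.

The sigma points of $(x,P)$ are $\mathcal X^i=x+\sqrt P\xi_i$. Here $P\mapsto\sqrt P$ is any continuous choice of a square matrix with $\sqrt P\sqrt P^\top=P$. For a function $g$ we write $\bar g=\sum_iW_m^ig(\mathcal X^i)$ and $\Delta g^i=g(\mathcal X^i)-\bar g$.

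> **Algorithm 1** (robust sigma point Kalman filter [3], time $t$)
>
> 1. Compute $\bar h_t$ and $\Delta h_t^i$ at the sigma points of $(\hat x_t,P_t)$.
> 2. Set $K_{y_t}=\sum_iW_c^i\Delta h_t^i(\cdot)^\top+R$, $\;K_{x_ty_t}=\sum_iW_c^i\sqrt{P_t}\xi_i(\Delta h_t^i)^\top$ and $L_t=K_{x_ty_t}K_{y_t}^{-1}$.
> 3. Set $\hat x_{t|t}=\hat x_t+L_t(y_t-\bar h_t)$ and $P_{t|t}=P_t-L_tK_{y_t}L_t^\top$.
> 4. Find $\theta_t\in[0,1/\|P_{t|t}\|)$ with $\gamma(P_{t|t},\theta_t)=c$, and set $\tilde P_{t|t}=(P_{t|t}^{-1}-\theta_tI)^{-1}$.
> 5. Compute $\bar f_t$ and $\Delta f_t^i$ at the sigma points of $(\hat x_{t|t},\tilde P_{t|t})$. Set $\hat x_{t+1}=\bar f_t$ and $P_{t+1}=\sum_iW_c^i\Delta f_t^i(\cdot)^\top+Q$.

In Step 4, if $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $P$, then
$$\gamma(P,\theta)=\frac12\sum_{j=1}^n(\rho_j-1-\ln\rho_j),\qquad\rho_j=\frac1{1-\theta\lambda_j}. \tag{4}$$
This function increases strictly and continuously from $0$ to $\infty$ on $[0,1/\|P\|)$.

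The algorithm has the following interpretation, see [3] and [4, Theorem 1]. Consider the game $\min_g\max\mathbb E\|x_t-g(y_t)\|^2$, where nature selects a joint density within relative entropy $c$ of the Gaussian sigma point approximation. This game has a saddle point whose minimizer is $\hat x_{t|t}$ and whose maximizer has error covariance $\tilde P_{t|t}$.

**Definition 1.** An observable pair $(A,C)$ is *stabilizable by the tolerance* if, for all $Q,R,\hat x_0,P_0$ and all bounded Borel $\phi,\eta$, there is $c\ge0$ such that Algorithm 1 satisfies $\sup_t\mathbb E\|x_t-\hat x_{t|t}\|^2<\infty$ under the nominal model.

This is a weak requirement, since the model is correctly specified and $c$ may depend on all of it. Our aim is to determine which pairs satisfy it.

We will use the following consequence of the Popov–Belevitch–Hautus test. If $(A,C)$ is observable, then every unobservable eigenvalue of $(A,CA)$ is zero. The remaining eigenvalues of $(I-KC)A=A-KCA$ can be assigned freely through $K$.

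## 3 Stabilization through a weighted game

We associate with the rule the constants
$$\mu=\sum_i|W_m^i|,\qquad\chi^2=\max_{|a_1|,\dots,|a_p|\le1}\sum_iW_c^i\Big(a_i-\sum_jW_m^ja_j\Big)^2 .$$
For the cubature rule $\mu=\chi=1$, and for the Gauss–Hermite rule $\mu=1$ and $\chi\le1$. Let
$$\kappa_f=1+\chi^2\alpha^2,\qquad\kappa_h=1+\chi^2\beta^2,\qquad\kappa=\kappa_f\kappa_h .$$
The next result limits the overconfidence that the nonlinearities can cause in one step.

**Lemma 1.** *Whatever matrices $\tilde P_{t|t}>0$ are used in Step 5, we have $P_{t|t}>0$ and*
$$L_tRL_t^\top\le P_{t|t},\qquad(I-L_tC)P_t(I-L_tC)^\top\le\kappa_hP_{t|t}, \tag{5}$$
$$Q\le P_{t+1},\qquad A\tilde P_{t|t}A^\top\le\kappa_fP_{t+1}. \tag{6}$$

**Proof.** By (2), $|z^\top\phi(x)|\le\alpha\|z\|_Q$ for every $z$, and similarly for $\eta$. Hence, at any set of sigma points,
$$\sum_iW_c^i\Delta\phi^i(\cdot)^\top\le\chi^2\alpha^2Q,\qquad\sum_iW_c^i\Delta\eta^i(\cdot)^\top\le\chi^2\beta^2R. \tag{7}$$
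As in [15], we view the update as a linear regression. For $K\in\mathbb R^{n\times m}$, let
$$d_i(K)=\sqrt{P_t}\xi_i-K\Delta h_t^i=(I-KC)\sqrt{P_t}\xi_i-K\Delta\eta_t^i .$$
Completing the square gives
$$\sum_iW_c^id_i(K)(\cdot)^\top+KRK^\top=P_{t|t}+(K-L_t)K_{y_t}(K-L_t)^\top. \tag{8}$$
Taking $K=L_t$ proves the first inequality in (5).

Next, fix $z$ and let $a^2=\sum_iW_c^i(z^\top d_i(L_t))^2$ and $b^2=\|L_t^\top z\|_R^2$, with $a,b\ge0$. By (8), $a^2+b^2=\|z\|_{P_{t|t}}^2$. The triangle inequality for the $W_c$-weighted sum of squares, together with (7) and the Cauchy–Schwarz inequality, yields
$$\|(I-L_tC)^\top z\|_{P_t}\le a+\chi\beta b\le\sqrt{\kappa_h}\,\|z\|_{P_{t|t}} .$$
This is the second inequality in (5).

The same argument, applied to $A\sqrt{\tilde P_{t|t}}\,\xi_i=\Delta f_t^i-\Delta\phi_t^i$ with $a^2=\sum_iW_c^i(z^\top\Delta f_t^i)^2$ and $b=\|z\|_Q$, gives (6). Finally, if $z^\top P_{t|t}z=0$, then (5) gives $L_t^\top z=0$ and then $z^\top P_tz=0$. Thus $z=0$. ∎

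In view of Lemma 1, we would like to enlarge $P_{t|t}$ by more than $\kappa$ in every direction. To this end, we replace the loss of the game by
$$\|x_t-g(y_t)\|^2_{P_{t|t}^{-1}} .$$
This weight depends only on $Y_{t-1}$. The change of variables $x_t\mapsto P_{t|t}^{-1/2}x_t$ preserves relative entropy, and it reduces the new game to the original one with nominal error covariance $I$. Hence the minimizer is unchanged, and Step 4 becomes
$$\tilde P_{t|t}=\rho P_{t|t},\qquad\text{where }\rho\ge1\text{ solves }\ \frac n2(\rho-1-\ln\rho)=c. \tag{9}$$
We call the resulting algorithm the *weighted filter*. For $n=1$ it coincides with Algorithm 1.

**Theorem 1.** *Consider the weighted filter with $\rho>\kappa$, that is,*
$$c>c^\star:=\frac n2(\kappa-1-\ln\kappa).$$
*Let $V_t=\|x_t-\hat x_{t|t}\|_{P_{t|t}^{-1}}$ and $b=(1+\mu)(\sqrt{\kappa_h}\,\alpha+\beta)$.*

*(i) For every initial condition and all sequences $w_t,v_t$,*
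$$V_{t+1}\le\sqrt{\kappa/\rho}\;V_t+\sqrt{\kappa_h}\,\|w_t\|_{Q^{-1}}+\|v_{t+1}\|_{R^{-1}}+b. \tag{10}$$

*(ii) $\mathbb EV_t^2$ is bounded uniformly over time and over admissible models. Moreover, every admissible model satisfies*
$$\limsup_{t\to\infty}\mathbb E\|x_t-\hat x_{t|t}\|^2_{\tilde P_{t|t}^{-1}}\le\left(\frac{\sqrt{2c}+\sqrt m+\sqrt{n\kappa_h}+b}{\sqrt\rho-\sqrt\kappa}\right)^2. \tag{11}$$

*(iii) If $(A,C)$ is observable, then $P_{t|t}\le\bar P$ for $t\ge n$, where $\bar P$ depends neither on the data nor on $(\hat x_0,P_0)$. Consequently, bounded noises give a bounded error, and $\mathbb E\|x_t-\hat x_{t|t}\|^2$ is bounded uniformly over time and over admissible models.*

**Proof.** (i) The errors satisfy
$$x_t-\hat x_{t|t}=(I-L_tC)(x_t-\hat x_t)-L_t\big(v_t+\eta(x_t)-\bar\eta_t\big),$$
$$x_{t+1}-\hat x_{t+1}=A(x_t-\hat x_{t|t})+w_t+\phi(x_t)-\bar\phi_t,$$
with $\|\bar\eta_t\|_{R^{-1}}\le\mu\beta$ and $\|\bar\phi_t\|_{Q^{-1}}\le\mu\alpha$. For $X,Y>0$, the inequality $TXT^\top\le k^2Y$ means that $\|Tz\|_{Y^{-1}}\le k\|z\|_{X^{-1}}$ for all $z$. Thus, Lemma 1 gives
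$$V_t\le\sqrt{\kappa_h}\,\|x_t-\hat x_t\|_{P_t^{-1}}+\|v_t\|_{R^{-1}}+(1+\mu)\beta, \tag{12}$$
$$\|x_{t+1}-\hat x_{t+1}\|_{P_{t+1}^{-1}}\le\sqrt{\kappa_f/\rho}\;V_t+\|w_t\|_{Q^{-1}}+(1+\mu)\alpha. \tag{13}$$
Combining them proves (10).

(ii) Let $r=\mathbb E\|v_t\|^2_{R^{-1}}/m$. We use the Donsker–Varadhan inequality
$$\int F\tilde\psi_t\le\int\tilde\psi_t\ln(\tilde\psi_t/\psi_t)+\ln\int e^F\psi_t$$
with $F=\frac s2\|v_t\|^2_{R^{-1}}$ and $0<s<1$. By (3), it gives $smr\le2c-m\ln(1-s)$, so $r$ is finite. If $r>1$, the choice $s=1-1/r$ yields
$$2c\ge m(r-1-\ln r)\ge m(\sqrt r-1)^2.$$
In every case, $\sqrt{mr}\le\sqrt m+\sqrt{2c}$. By (12), $\mathbb EV_0^2$ is then uniformly bounded. By (10) and Minkowski's inequality,
$$(\mathbb EV_{t+1}^2)^{1/2}\le\sqrt{\kappa/\rho}\,(\mathbb EV_t^2)^{1/2}+\sqrt{2c}+\sqrt m+\sqrt{n\kappa_h}+b .$$
Both claims follow by iteration, since the squared norm in (11) equals $V_t^2/\rho$.

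(iii) Choose $K$ such that $N=(I-KC)A$ is nilpotent. By (7), (8) and Step 5,
$$P_{t+1|t+1}\le2(I-KC)P_{t+1}(I-KC)^\top+2\kappa_hKRK^\top,$$
$$P_{t+1}\le2\rho AP_{t|t}A^\top+2\kappa_fQ .$$
Hence $P_{t+1|t+1}\le4\rho NP_{t|t}N^\top+Z$ for a constant matrix $Z$. Since $N^n=0$, we can take $\bar P=\sum_{j<n}(4\rho)^jN^jZ(N^j)^\top$. For $t<n$, the same recursion and $P_{0|0}\le P_0$ give a deterministic bound. The last claims follow from $\|x_t-\hat x_{t|t}\|^2\le\|P_{t|t}\|V_t^2$. ∎

**Remark 1.** In the approximate game, the expectation in (11) equals $n$. By (9), the right-hand side of (11) is $n+O(c^{-1/2})$ as $c\to\infty$. Thus, up to a vanishing correction, the value of the approximate game bounds the long-run risk over the exact ambiguity set (3).

We now show that the threshold cannot be lowered. We need an elementary fact.

**Lemma 2.** *Let the scalar process $e_{t+1}=a_te_t+d_t+g_t$ be adapted to a filtration $\mathcal F_t$. Assume that $a_t\ge a>1$ and $|d_t|\le D$, with $a_t,d_t$ being $\mathcal F_t$-measurable. Assume also that, given $\mathcal F_t$, $g_t$ is Gaussian with zero mean and variance in $[1/D,D]$. Then $|e_t|\to\infty$ exponentially fast, almost surely.*

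**Proof.** Fix $a'\in(1,a)$ and let $\ell=2D/(a-a')$. Suppose that $|e_{t+1}|\ge\ell$ and that $|g_{t+j}|\le D(a')^{j-1}$ for all $j\ge1$. By induction, $|e_{t+j}|\ge\ell(a')^{j-1}$ for all $j\ge1$.

A Gaussian variable with variance at least $1/D$ leaves $(-\ell,\ell)$ with probability bounded away from zero, whatever its mean. Moreover, the Gaussian tail bounds for the $g_{t+j}$ are summable and smaller than one. Thus, given $\mathcal F_t$, exponential divergence has probability at least a positive constant independent of $t$. The claim follows from Lévy's zero–one law. ∎

**Proposition 1.** *Consider the cubature rule with the Cholesky or symmetric square root. Let $n\ge1$, $\alpha,\beta\ge0$ and $0\le c<c^\star$. There are a smooth model (2), with $(A,C)$ observable, and a pair $(\hat x_0,P_0)$ such that the error of the weighted filter grows exponentially along the noise-free trajectory $x_t\equiv0$. If $\alpha=0$, the error also diverges almost surely under the nominal model.*

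**Proof.** Let $u=n^{-1/2}[1\ \cdots\ 1]^\top$ and $\Pi=I-uu^\top$, so that $u^\top\xi_i=\pm1$ for all $i$. For $s>1$ and $\varepsilon>0$, define
$$r=\frac s{1+\beta^2+\varepsilon^2s},\qquad\sigma=\sqrt{\rho r},\qquad a=\frac{\alpha+\sqrt{s-1}}\sigma,\qquad k=\frac\pi{2\sqrt s}.$$
We have $\sup_{s>1}(\alpha+\sqrt{s-1})^2/s=1+\alpha^2$ and $\rho<(1+\alpha^2)(1+\beta^2)$. Thus we can fix $s$, and then a small $\varepsilon$, such that $a(1-r\varepsilon^2)>1$. Take $Q=I$, $R=I$, $P_0=sI$ and
$$A=a\,uu^\top+\frac{\sqrt{s-1}}\sigma\Pi,\qquad C_1=\varepsilon uu^\top+\sqrt{\varepsilon^2+\beta^2/s}\;\Pi,\qquad h(x)=\begin{bmatrix}C_1x\\ \beta\cos(ku^\top x)\\ \beta\sin(ku^\top x)\end{bmatrix}.$$
The linear part is observable because $C_1$ is invertible.

Suppose that $P_t=sI$, and let $z_t=u^\top\hat x_t$. The phases at the sigma points are $kz_t\pm\pi/2$. Hence
$$\bar h_t=\begin{bmatrix}C_1\hat x_t\\0\\0\end{bmatrix},\qquad\Delta h_t^i=G_t\sqrt s\,\xi_i,\qquad G_t=\begin{bmatrix}C_1\\-\beta s^{-1/2}\sin(kz_t)\,u^\top\\ \beta s^{-1/2}\cos(kz_t)\,u^\top\end{bmatrix}.$$
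Since $G_t^\top G_t=(\varepsilon^2+\beta^2/s)I$, we obtain $P_{t|t}=rI$ and $L_t=rG_t^\top$. If $\hat x_t=z_tu$ and $y_t=h(0)$, then $\hat x_{t|t}=z_t'u$, where
$$z_t'=(1-r\varepsilon^2)z_t-r\beta^2s^{-1/2}\sin(kz_t).$$

Consider the sequence defined by $z_{t+1}=az_t'$. For $z_0$ large it grows exponentially, with $z'_0>2\sigma$ and $z'_{t+1}-z_t'>3\sigma$. Thus there is a smooth function $\varphi$ with $|\varphi|\le\alpha$, $\varphi(0)=0$ and $\varphi(z_t'\pm\sigma)=\mp\alpha$ for all $t$. With $\phi(x)=\varphi(u^\top x)u$ we have
$$f(z_t'u+\sigma\xi_i)=az_t'u+\sqrt{s-1}\,\xi_i .$$
Therefore $\hat x_{t+1}=z_{t+1}u$ and $P_{t+1}=sI$. Induction from $\hat x_0=z_0u$ proves the first claim.

If $\alpha=0$, then $\phi=0$ and $P_t=sI$ for all data. Lemma 2 then applies to $e_t=u^\top(x_t-\hat x_t)$ with $a_t=a(1-r\varepsilon^2)$. The filtering error diverges as well, since $u^\top(x_t-\hat x_{t|t})=(e_{t+1}-u^\top w_t)/a$. ∎

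## 4 Limits of the tolerance in the original game

We return to Algorithm 1. If the largest eigenvalue $\lambda_1$ of $P_{t|t}$ is simple, then (4) gives $\rho_j<1/(1-\lambda_j/\lambda_1)$ for $j\ge2$, whatever the tolerance. We show that a bounded nonlinearity can maintain this situation forever, while imposing a destabilizing gain.

### A. Imposing the gain

**Lemma 3.** *Let $n\ge2$ and $P>LRL^\top$, and let $g\in\mathbb R^n$ satisfy $LCg=g$ (possibly $g=0$). There is a matrix $\Sigma\ge P$, and there are vectors $\eta^1_\tau,\dots,\eta^p_\tau$ bounded uniformly in $\tau\ge0$, with the following property. If $P_t=\Sigma+\tau gg^\top$ and $\eta(\hat x_t+\sqrt{P_t}\xi_i)=\eta_\tau^i$ for all $i$, then*
$$\bar h_t=C\hat x_t,\qquad L_t=L,\qquad P_{t|t}=P .$$

**Proof.** Since $P>LRL^\top$, the matrix $K_0=(R^{-1}-L^\top P^{-1}L)^{-1}$ is positive definite. Define
$$\Sigma=P+LK_0L^\top,\qquad K_\tau=K_0+\tau Cgg^\top C^\top,\qquad\Gamma_\tau=\begin{bmatrix}P+LK_\tau L^\top&LK_\tau\\K_\tau L^\top&K_\tau-R\end{bmatrix}.$$
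By the matrix inversion lemma, the Schur complement of $\Sigma$ in $\Gamma_0$ is $(K_0^{-1}+L^\top P^{-1}L)^{-1}-R=0$. So $\Gamma_0\ge0$ has rank $n$. Since $LCg=g$,
$$\Gamma_\tau=\Gamma_0+\tau\begin{bmatrix}g\\Cg\end{bmatrix}(\cdot)^\top. \tag{14}$$
Thus $\Gamma_\tau\ge0$ has rank at most $n+1$, and its upper left block is $\Sigma+\tau gg^\top$. With $S=\sqrt{\Sigma+\tau gg^\top}$, we can therefore write
$$\Gamma_\tau=\begin{bmatrix}S&0\\H&\omega\end{bmatrix}(\cdot)^\top,\qquad H\in\mathbb R^{m\times n},\quad\omega\in\mathbb R^m .$$

Since at least $n+2$ weights $W_c^i$ are positive, there are scalars $\zeta_i$ such that
$$\sum_iW_m^i\zeta_i=0,\qquad\sum_iW_c^i\zeta_i\xi_i=0,\qquad\sum_iW_c^i\zeta_i^2=1.$$
Set $\eta_\tau^i=(H-CS)\xi_i+\omega\zeta_i$. Then $\bar h_t=C\hat x_t$ and $\Delta h_t^i=H\xi_i+\omega\zeta_i$. It follows that $K_{y_t}=K_\tau$ and $K_{x_ty_t}=LK_\tau$, which gives $L_t=L$ and $P_{t|t}=P$. Finally,
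$$[\,H-CS\;\;\omega\,](\cdot)^\top=[\,-C\;\;I\,]\,\Gamma_\tau\,[\,-C\;\;I\,]^\top$$
does not depend on $\tau$, by (14). Hence the vectors $\eta_\tau^i$ are bounded uniformly in $\tau$. ∎

### B. Divergence for all tolerances

**Theorem 2.** *Let $n\ge2$, and let $(A,C)$ be observable with $A\ne0$. Fix a sigma point rule, $Q,R>0$ and $\Lambda>1$. There are $\hat x_0$, $P_0$ and smooth functions $\phi,\eta$, bounded together with each of their derivatives, such that under the nominal model Algorithm 1 satisfies*
$$\lim_{t\to\infty}\Lambda^{-t}\,\mathbb E\|x_t-\hat x_{t|t}\|^2=\infty\qquad\text{for every }c\ge0 .$$

**Proof.** *Step 1: the gain.* Define
$$\delta=\tfrac17\min_{i\ne j}\|\xi_i-\xi_j\|,\qquad\mathcal Z=\{x:\|x\|_{Q^{-1}}\le1\},\qquad q=\mathbb P[w_0\in\mathcal Z]\;\mathbb P[\|v_0\|_{R^{-1}}\le\delta].$$
Fix $\lambda\ge3$ with $q\lambda^2>\Lambda$. We have $CA\neq0$, since otherwise observability would give $\ker C=\{0\}$ and thus $A=0$. So $(A,CA)$ has at least one observable mode. We can then choose $L$ such that $M=(I-LC)A$ has eigenvalues $\lambda,0,\dots,0$.

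Since $n\ge2$, there are unit vectors $z,u$ with $Mz=\lambda z$ and $Mu=0$. Note that $Az\ne0$ and $LCAu=Au$. Let $L_{\rm in}=[\,z\ 0\ \cdots\ 0\,]\in\mathbb R^{n\times m}$. Let $P=k(I+uu^\top)$, with $k$ so large that $P$ exceeds $Q$, $LRL^\top$ and $L_{\rm in}RL_{\rm in}^\top$. We write $\|x\|_*=\|x\|_{P^{-1}}$, so that $\|Lv\|_*\le\|v\|_{R^{-1}}$.

We apply Lemma 3 twice. With gain $L_{\rm in}$ and $g=0$, it gives a matrix, which we take as $P_0$, and values $\eta^i_{\rm in}$. With gain $L$ and $g=Au$, it gives a matrix $\Sigma$ and values $\eta_\tau^i$.

*Step 2: the prediction.* Let $\tilde P(c)$ be the matrix that Algorithm 1 computes from $P_{t|t}=P$. Since $\theta_t<1/(2k)$, we have
$$\tilde P(c)=k_cI+\tau_cuu^\top,\qquad k\le k_c<2k,\qquad\tau_c>0.$$
Let $\Sigma(c)=\Sigma+\tau_cAuu^\top A^\top$. Then $\Sigma(c)>Q$, and
$$\Sigma(c)-Q-A\tilde P(c)A^\top=\Sigma-Q-k_cAA^\top \tag{15}$$
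is bounded uniformly in $c$.

Take a polar decomposition $A\sqrt{\tilde P(c)}=(A\tilde P(c)A^\top)^{1/2}U_c$, with $U_c$ orthogonal. Define
$$F_c=(\Sigma(c)-Q)^{1/2}U_c,\qquad\phi_c^i=\Big(F_c-A\sqrt{\tilde P(c)}\Big)\xi_i .$$
Symmetric square roots satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for $X,Y\ge0$, see [16, Theorem X.1.1]. By (15), the vectors $\phi_c^i$ are thus bounded uniformly in $c$.

If $\phi$ takes the values $\phi_c^i$ at the sigma points of $(x,\tilde P(c))$, then $f$ takes the values $Ax+F_c\xi_i$ there. The corresponding prediction pair is $(Ax,\Sigma(c))$.

*Step 3: the sigma point sets.* The map $c\mapsto\sqrt{\tilde P(c)}$ is continuous. Hence there are $c_1,c_2,\dots$ such that each $c\ge0$ satisfies, for some $j$,
$$\Big\|\Big(\sqrt{\tilde P(c)}-\sqrt{\tilde P(c_j)}\Big)\xi_i\Big\|_*\le\delta\qquad\text{for all }i. \tag{16}$$
For $j\ge1$, $t\ge0$ and positive integers $T_j$ to be chosen, let
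$$z_{j,t}=(1+2^{-j})\lambda^{T_j+t}z,$$
so that $z_{j,t+1}=Mz_{j,t}$. We introduce two families of labeled points:

- $\mathcal S_f$ consists of the sigma points of all pairs $(z_{j,t},\tilde P(c_j))$, with labels $\phi^i_{c_j}$.
- $\mathcal S_h$ consists of the sigma points of all pairs $(Az_{j,t},\Sigma(c_j))$, with labels $\eta^i_{\tau_{c_j}}$, and of those of $(\hat x_0,P_0)$, with labels $\eta_{\rm in}^i$.

All these covariances dominate $P$. So two sigma points of the same pair are at least $7\delta$ apart in $\|\cdot\|_*$. Moreover, since $\lambda\ge3$,
$$\|z_{j,t}-z_{j',t'}\|\ge2^{-j}\lambda^{T_j}\qquad\text{if }j'\le j\text{ and }(j',t')\ne(j,t).$$
The centers $Az_{j,t}$ satisfy the same bound multiplied by $\|Az\|>0$.

We choose $\hat x_0$ to be a large multiple of $z$, and then $T_1,T_2,\dots$ successively large. In this way, within each family, the $\|\cdot\|_*$-balls of radius $3\delta$ about the points are pairwise disjoint and do not meet $2\mathcal Z$.

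*Step 4: the model.* Let $\varrho$ be a smooth function equal to $1$ for $\|x\|_*\le2\delta$ and to $0$ for $\|x\|_*\ge3\delta$. Let $\varrho_0$ be smooth, equal to $1$ on $\mathcal Z$ and to $0$ outside $2\mathcal Z$. Denoting by $\phi_X$ the label of $X$, set
$$\phi(x)=-\varrho_0(x)Ax+\sum_{X\in\mathcal S_f}\varrho(x-X)\big(\phi_X-A(x-X)\big).$$
Define $\eta$ in the same way from $C$ and $\mathcal S_h$. The supports are disjoint and the labels are uniformly bounded, so $\phi,\eta$ and each of their derivatives are bounded.

By construction, $f$ and $h$ vanish on $\mathcal Z$. Moreover, $f$ is constant, equal to $AX+\phi_X$, within distance $2\delta$ of each $X\in\mathcal S_f$. This model does not depend on $c$.

*Step 5: the error.* Fix $c\ge0$, and let $j$ satisfy (16). By Lemma 3, $P_{0|0}=P$. When $x_0\in\mathcal Z$, we have $\hat x_{0|0}=\hat x_0+L_{\rm in}(v_0-C\hat x_0)$, which has a positive density on the line spanned by $z$. Hence the event
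$$E_0=\{x_0\in\mathcal Z,\ \|\hat x_{0|0}-z_{j,0}\|_*\le\delta\}$$
has positive probability. Let $E_{t+1}=E_t\cap\{w_t\in\mathcal Z,\ \|v_{t+1}\|_{R^{-1}}\le\delta\}$, so that $\mathbb P[E_t]=\mathbb P[E_0]q^t$. We claim that, on $E_t$,
$$x_t\in\mathcal Z,\qquad P_{t|t}=P,\qquad\|\hat x_{t|t}-z_{j,t}\|_*\le\delta. \tag{17}$$

Assume (17) at time $t$. By (16), each sigma point of $(\hat x_{t|t},\tilde P(c))$ is within $2\delta$ of the corresponding one of $(z_{j,t},\tilde P(c_j))$. So $f$ takes the same values on the two sets, and Step 2 gives $\hat x_{t+1}=Az_{j,t}$ and $P_{t+1}=\Sigma(c_j)$.

On $E_{t+1}$ we have $x_{t+1}=w_t\in\mathcal Z$, and thus $y_{t+1}=v_{t+1}$. By Lemma 3, $P_{t+1|t+1}=P$ and
$$\hat x_{t+1|t+1}=Az_{j,t}+L(v_{t+1}-CAz_{j,t})=z_{j,t+1}+Lv_{t+1}.$$
This proves (17) by induction. Consequently, for a constant $D$ and all large $t$,
$$\mathbb E\|x_t-\hat x_{t|t}\|^2\ge\mathbb P[E_0]\,q^t(\lambda^t-D)^2 .$$
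The claim follows because $q\lambda^2>\Lambda$. ∎

We can now answer the question of Section 2.

**Corollary 1.** *An observable pair $(A,C)$ is stabilizable by the tolerance if and only if $n=1$ or $A=0$. For the weighted filter, every observable pair has this property.*

**Proof.** Necessity is Theorem 2. Theorem 1 covers the weighted filter, and hence Algorithm 1 when $n=1$. If $A=0$, then Algorithm 1 satisfies (12), and also (13) without the term in $V_t$. Moreover, $P_{t+1|t+1}\le P_{t+1}\le\kappa_fQ$ by (7). So its mean squared error is bounded for every $c$. ∎

**Remark 2.** The zero eigenvalue of $M$ in the proof of Theorem 2 cannot be avoided. Suppose that Algorithm 1 runs with $L_t=L$ and $P_{t|t}=P$ constant. Lemma 1 gives $M\tilde P(c)M^\top\le\kappa P$. By (4), the largest $\rho_j$ is at least the number $\rho$ in (9). Taking determinants, $(\det M)^2\le\kappa^n/\rho$, which vanishes as $c\to\infty$. Conversely, Lemma 3 and Step 2 apply to every gain for which $M$ is singular. In this sense, a large tolerance secures exactly one pole.

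**Remark 3.** A constant positive definite weight in the loss amounts to a change of state coordinates, so Theorem 2 applies to it as well. The dependence of the weight on $P_{t|t}$ in Section 3 is therefore essential.

## 5 Examples

### A. Almost sure divergence

The divergence in Theorem 2 is produced by rare events and a tailored nonlinearity. The same obstruction can occur with probability one for a simple phase sensor. Consider the cubature rule with the Cholesky square root and
$$f(x)=\begin{bmatrix}2x_1\\0\end{bmatrix},\quad h(x)=[\,x_1\;\;4\cos x_1\;\;4\sin x_1\;\;x_2\,]^\top,\quad Q=P_0=\operatorname{diag}(1/6,1),\quad R=I .$$
We claim that Algorithm 1 gives $P_t=\operatorname{diag}(s_t,1)$ with $s_t\le1/2$, for all data and all tolerances.

Assume this at time $t$. Rotating the two phase outputs, which leaves $R$ unchanged, turns them into $4\cos(x_1-\hat x_{t,1})$ and $4\sin(x_1-\hat x_{t,1})$. The first is even in $\xi_i$, while the deviations of the state and of the other outputs are odd. So it receives zero gain. The second agrees on the sigma points with a linear function of slope
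$$\ell_t=4\sin(\sqrt{2s_t})/\sqrt{2s_t}\in[4\sin1,\,4].$$
Therefore $P_{t|t}=\operatorname{diag}(r_t,1/2)$, where $1/r_t=1/s_t+1+\ell_t^2>14$. Since $\theta_t<2$, we obtain $s_{t+1}<4/12+1/6=1/2$, which proves the claim.

The first component of the prediction error obeys
$$e_{t+1}=2(1-r_t)e_t-8r_t\ell_t\sin e_t+g_t,$$
where $g_t$ is conditionally Gaussian with zero mean and variance in $[1/6,1]$. By Lemma 2, the error diverges almost surely. This holds even if the tolerance is adapted to the data at each step.

Here $\kappa=17$, so the weighted filter is stable for $c>16-\ln17\approx13.17$. Algorithm 1 itself is stable for $c>6.59$ if $x_2$ and its sensor are deleted. Thus, appending an independent white noise to the state destroys the stabilizing effect of the tolerance.

### B. Comparison with the robust EKF

Let $f(x)=2x$, $h(x)=x-\tanh x$, $Q=R=P_0=1$ and $\hat x_0=0$. Since $h'(0)=0$, an EKF has zero gain however its covariance is enlarged. Its estimate stays at zero, while $|x_t|\to\infty$ almost surely. With the cubature rule we have $\kappa=2$, so Algorithm 1 is stable for $c>(1-\ln2)/2\approx0.153$. The stabilization is therefore due to the spreading of the sigma points.

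### C. Size of the threshold

The unstable dynamics tested in [3] are $f(x)=[\,0.2x_1+x_2+0.5\cos x_2-1\;\;\;1.2x_2\,]^\top$, with $Q=I$. A constant term in $f$ cancels in (7) and in the error equations, so Theorem 1 applies with $\alpha=1/2$. With any linear sensor that makes the linear part observable, the weighted CKF is stable for $c>0.25-\ln1.25\approx0.027$. The sensor used in [3] has an unbounded nonlinear term and is not covered.

## 6 Conclusion

We determined when the tolerance can stabilize the robust sigma point Kalman filter on observable linear models with bounded nonlinearities. Apart from the trivial case $A=0$, this is guaranteed only for a scalar state. Weighting the loss by the inverse error covariance restores the guarantee in every dimension, over the exact ambiguity set.

The threshold $c^\star$ is a worst case over the class, and a given model may need much less. For the cubature rule we proved that it is sharp for pathwise stability, and also for mean square stability when the dynamics are linear. The exact mean square threshold for nonlinear dynamics, and the case of unbounded nonlinearities, remain open.
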